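# Interpolant Existence Is Undecidable for the Temporal STIT Logic Tstit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Berkel and Lyon gave cut-free labelled calculi for the STIT logics $\mathsf{Ldm}$, $\mathsf{Tstit}$ and $\mathsf{Xstit}$. We establish a limit on what can be computed from such derivations. For any number of agents, it is undecidable ($\Sigma^0_1$-complete) whether an implication of $\mathsf{Tstit}$ has a Craig interpolant, even when a cut-free derivation of the implication is part of the input. With two or more agents, undecidability persists in every extension of $\mathsf{Tstit}$ that is sound on game trees with finitely many actions, even if interpolants may use next, previous, since, until and group STIT operators. In contrast, we show that the problem is decidable for $\mathsf{Ldm}$ and for $\mathsf{Xstit}$.

## 1 Introduction

Suppose that an automated reasoner proves that the specification of a group of agents entails a norm. The two will usually have been written by different people, in vocabularies that overlap only in part. One would then like an explanation that both parties can read: a statement in the shared vocabulary which follows from the specification and implies the norm. Such a statement is a *Craig interpolant*. Extracting interpolants is one of the main uses of cut-free calculi, including labelled ones [9].

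STIT logic [2] describes what agents bring about through their choices. Van Berkel and Lyon [4] constructed cut-free labelled calculi for three of its versions: the atemporal logic $\mathsf{Ldm}$, Lorini's tense extension $\mathsf{Tstit}$ [14], and Broersen's next-state logic $\mathsf{Xstit}$ [6]. They proposed these calculi, and future refinements of them, as a basis for automated reasoning about agency.

Logics with interacting modalities often have valid implications without interpolants [15]. Even so, one may hope for a procedure that takes a derivation and either returns an interpolant or reports that there is none. Interpolants can, for instance, be computed whenever they exist in several hybrid logics that lack the interpolation property [10]. Our aim is to determine which of the three calculi admit such a procedure. We prove the following.

- The calculus $\mathsf{G3Tstit}$ does not, for any number of agents (Theorem 2). Moreover, no computable function bounds the cost of splitting a derivation into two derivations that meet in an interpolant (Corollary 1).
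- With at least two agents, this cannot be repaired by adding rules that are sound on finite-action game trees, or by admitting the usual further temporal and group operators (Theorem 3).
- The calculi for $\mathsf{Ldm}$ and $\mathsf{Xstit}$ do admit such a procedure, since interpolant existence is decidable for both logics (Theorems 1 and 4).

Every implication in our reductions is derivable. The negative results are thus independent of whether validity in $\mathsf{Tstit}$ is decidable, a question posed in [4].

For atemporal STIT logic, Olkhovikov [16] determined when a restricted form of interpolation holds. The closest work on the decision problem is by Kurucz, Wolter and Zakharyaschev. They proved it decidable for the standard tense logics of linear time [12] and for $\mathsf{S5}\times\mathsf{S5}$ [11], which is essentially two-agent $\mathsf{Ldm}$ [1]. It is also decidable for all the propositional logics tabulated in their survey [13]. Undecidability is known for two-variable first-order logic with two equivalence relations [17], and for the different problem of *uniform* interpolant existence in $\mathsf{S5}\times\mathsf{S5}$ [11]. The proofs in [17] use equality or constants to single out individual points, and $\mathsf{Tstit}$ has neither.

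We borrow several ideas. As in [17], a cycle in one model forces distinct points of another model to be bisimilar. Our two-agent formulae are a cyclic variant of the example of Marx and Areces [15], which also underlies the lower bound in [11]. Simulating a next-time operator with markers is familiar from products of modal logics [8]. Requiring a successor trace for every trace recalls the undecidability proof for HyperLTL [7]. The new step is to use *no choice between undivided histories* to accumulate arbitrary private words in the pasts of bisimilar worlds.

Section 2 fixes the semantics and treats $\mathsf{Ldm}$. Section 3 contains the undecidability results for $\mathsf{Tstit}$, and Section 4 treats $\mathsf{Xstit}$. Section 5 concludes. Two model constructions are given in the appendices.

## 2 The Logic Ldm

### 2.1 Relational Semantics and Interpolants

Fix a set of agents $Ag=\{1,\dots,n\}$ with $n\ge1$. We introduce $\mathsf{Ldm}$ and $\mathsf{Tstit}$ together.

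**Definition 1 (The Languages).** The language $\mathcal L_{\mathsf{Tstit}}$ is given by
$$\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\Box\phi\mid[i]\phi\mid[Ag]\phi\mid\mathsf G\phi\mid\mathsf H\phi ,$$
where $p$ is a variable and $i\in Ag$. The language $\mathcal L_{\mathsf{Ldm}}$ omits $[Ag]$, $\mathsf G$ and $\mathsf H$. The duals of $\Box,\mathsf G,\mathsf H$ are $\Diamond,\mathsf F,\mathsf P$.

**Definition 2 (Frames and Models [4,14]).** A *$\mathsf{Tstit}$-frame* consists of a non-empty set $W$ of worlds, equivalence relations $\sim$, $R_i$ ($i\in Ag$) and $R_{Ag}$, and a transitive serial relation $<$, such that:

- **(C1)** $R_i\subseteq{\sim}$;
- **(C2)** if $u_1\sim\dots\sim u_n$, then $\bigcap_iR_i(u_i)\ne\emptyset$;
- **(C3)** $R_{Ag}=\bigcap_iR_i$;
- **(C4)** any two $<$-successors of a world are equal or comparable;
- **(C5)** any two $<$-predecessors of a world are equal or comparable;
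- **(C6)** if $u<w\sim v$, then there is $u'<v$ with $R_{Ag}uu'$;
- **(C7)** if $w\sim v$, then not $w<v$.

An *$\mathsf{Ldm}$-frame* has only the equivalence relations $\sim$ and $R_i$, subject to (C1) and (C2). A *model* adds a valuation, which assigns an arbitrary set of worlds to each variable. The operators $\Box,[i],[Ag],\mathsf G,\mathsf H$ are the boxes of $\sim,R_i,R_{Ag},<,>$, respectively.

The $\sim$-classes are called *moments*, the $R_i$-classes are the *choices* of $i$, and the maximal $<$-chains are *timelines*. We use two results of [4].

- An $\mathcal L_{\mathsf{Ldm}}$-formula is valid on $\mathsf{Ldm}$-frames iff it is valid on $\mathsf{Tstit}$-frames.
- An $\mathcal L_{\mathsf{Tstit}}$-formula $\phi$ is valid iff $x:\phi$, written in negation normal form, is derivable in the cut-free calculus $\mathsf{G3Tstit}$.

**Definition 3 (Interpolants).** An *interpolant* for $\phi\to\psi$ in a given logic is a formula $\chi$ of its language such that $\phi\to\chi$ and $\chi\to\psi$ are valid, and every variable of $\chi$ occurs in both $\phi$ and $\psi$. The modalities of $\chi$ are unrestricted.

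For a set $\sigma$ of variables, a *$\sigma$-bisimulation* is a relation between two models that preserves the variables in $\sigma$ and satisfies the back and forth conditions for every modality of the language. For $\mathsf{Tstit}$, this includes both $<$ and $>$. The following criterion is standard (cf. [11,13]).

**Lemma 1.** *Let $\sigma$ be the set of variables shared by $\phi$ and $\psi$. Over a first-order definable class of frames, $\phi\to\psi$ has no interpolant iff there are $\sigma$-bisimilar pointed models with $M_1,w_1\models\phi$ and $M_2,w_2\models\neg\psi$.*

*Proof.* Such models exclude an interpolant, since bisimilar worlds satisfy the same formulae over $\sigma$.

Conversely, suppose that there is no interpolant. By compactness, some $M_2,w_2$ satisfies $\neg\psi$ and all consequences of $\phi$ over $\sigma$. By compactness again, some $M_1,w_1$ satisfies $\phi$ and all formulae over $\sigma$ true at $w_2$. Pass to $\omega$-saturated elementary extensions. There, agreement on all formulae over $\sigma$ is a $\sigma$-bisimulation [5, Ch. 2]. ∎

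### 2.2 Interpolant Existence for Ldm

Without tense, the two models of Lemma 1 can be made finite. We use filtration through sets of types of bisimilar worlds, as presented in [13].

**Theorem 1 (Decidability for $\mathsf{Ldm}$).** *For every $n$, it is decidable whether an implication has an interpolant in $\mathsf{Ldm}$.*

*Proof.* Suppose that $\phi\to\psi$ has none, and take $M_1,w_1$ and $M_2,w_2$ from Lemma 1. We may assume that each model is a single moment. Let $\approx$ be $\sigma$-bisimilarity on their disjoint union.

Let $t(w)$ consist of the index of the model containing $w$ and the set of subformulae of $\phi,\psi$ true at $w$. Let $t_i(w)$ retain the index and the subformulae of the form $[i]\chi$. Put
$$m(w)=\{t(u):u\approx w\},\qquad m_i(w)=\{t_i(u):u\approx w\}.$$
Then $t(w)$ determines $t_i(w)$, and $m(w)$ determines $m_i(w)$. Clearly $t_i$ is constant on each choice of $i$. So is $m_i$: if $R_iww'$ and $u\approx w$, then some $u'\in R_i(u)$ has $u'\approx w'$, and $t_i(u')=t_i(u)$.

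For $j=1,2$, let $M'_j$ be the single moment consisting of the pairs $\bar w=(t(w),m(w))$ with $w$ in $M_j$. Read the valuation from $t(w)$, and let $R_i\bar w\bar u$ hold iff $t_i(w)=t_i(u)$ and $m_i(w)=m_i(u)$.

The map $w\mapsto\bar w$ is onto and preserves each $R_i$, so (C2) holds. By induction, it preserves and reflects the truth of subformulae. For $[i]\chi$, note that if $w\models[i]\chi$ and $R_i\bar w\bar u$, then $u\models[i]\chi$ and hence $u\models\chi$.

Relate $\bar w$ in $M_1'$ to $\bar v$ in $M_2'$ iff $m(w)=m(v)$. This relates $\bar w_1$ to $\bar w_2$ and preserves the variables in $\sigma$. The conditions for $\Box$ hold because each world of either original model is bisimilar to a world of the other.

Suppose that $m(w)=m(v)$ and $R_i\bar w\bar u$. Then $t_i(v)\in m_i(v)=m_i(u)$, so some $v'\approx u$ has $t_i(v')=t_i(v)$. This $v'$ lies in $M_2$, and it satisfies $m(v')=m(u)$ and $R_i\bar v\bar v'$. The back condition is symmetric.

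Thus, if there are $N$ subformulae, the models in Lemma 1 can be taken to have at most $2^N\cdot2^{2^{N+1}}$ worlds each. It suffices to inspect all such pairs. ∎

## 3 The Logic Tstit

### 3.1 Encoding Tilings in Tstit

We begin with two properties of $\mathsf{Tstit}$-frames. Define
$$\mathsf U\chi:=\Box(\chi\wedge\mathsf G\chi)\wedge\mathsf H\Box(\chi\wedge\mathsf G\chi).$$

**Lemma 2.** *In every $\mathsf{Tstit}$-model:*

1. *The predecessors of a world are strictly linearly ordered. If $w\sim v$, there is an order isomorphism $\pi$ from the predecessors of $w$ to those of $v$ such that $\pi(u)\in R_{Ag}(u)$ for all $u<w$.*
2. *$\mathsf U\chi$ holds at $w$ iff $\chi$ holds throughout the submodel generated by $w$.*

*Proof.* (1) The first claim follows from transitivity, (C5) and (C7). For $u<w$, condition (C6) gives $\pi(u)<v$ in $R_{Ag}(u)$. By (C5) and (C7), this is the only predecessor of $v$ in the moment of $u$. Exchanging $w$ and $v$ gives the inverse of $\pi$. If $u'<u<w$, then (C6) applied to $u'<u\sim\pi(u)$ gives a world below $\pi(u)$ in the moment of $u'$. By uniqueness, it is $\pi(u')$.

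(2) The formula says that $\chi$ holds on the set $D$ of all $v$ such that $w\ge u\sim u'\le v$ for some $u,u'$. This set is closed under successors. By (C6) it is closed under $\sim$, and hence under $R_i$ and $R_{Ag}$. If $v'<v$, then $u'\le v'$ or $v'<u'$. In the latter case, (C6) gives a predecessor of $u$ in the moment of $v'$. In both cases $v'\in D$. ∎

A *tiling system* is a triple $T=(\mathbb Z_k,\mathit{Hor},\mathit{Ver})$ with $\mathit{Hor},\mathit{Ver}\subseteq\mathbb Z_k^2$. A *tiling* is a map $f:\mathbb N^2\to\mathbb Z_k$ such that, for all $t,y$,
$$(f(t,y),f(t+1,y))\in\mathit{Hor},\qquad(f(t,y),f(t,y+1))\in\mathit{Ver}.$$
By König's lemma, $T$ has a tiling iff it tiles every finite square. The set of systems without a tiling is $\Sigma^0_1$-complete [3]. By adding tiles that occur in no pair, we assume that **$k$ is odd and $k\ge3$**.

The shared variables of our implications will be
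$$\sigma=\{a,e,s,p_0,\dots,p_{k-1}\}.$$
The variables $r_0,\dots,r_{k-1}$ will be private to the antecedent. If a world satisfies exactly one $p_i$, we call $i$ its *tile*. If it satisfies exactly one $r_i$, we call $i$ its *colour*. We write $\mathrm{one}(p)$ and $\mathrm{one}(r)$ for the Boolean formulae expressing these conditions.

**Definition 4 (Stages, Rows and Records).** A *stage* is a world satisfying $a$. The *rank* of $w$ is the number of stages strictly below $w$, or $\infty$ if there are infinitely many. If the rank is $t<\infty$, we list these stages as $w[0]<\dots<w[t-1]$. Their tiles form the word $\mathrm{row}(w)$, and their colours form the *record* $\mathrm{rec}(w)$.

Write $\mathsf P_a\chi$ for $\mathsf P(a\wedge\chi)$ and $\mathsf H_a\chi$ for $\mathsf H(a\to\chi)$, and define $\mathsf F_a$ and $\mathsf G_a$ likewise. The formula $\mathsf P_a^{\,t}\top$ says that the rank is at least $t$. Since $w[j]$ is the unique stage of rank $j$ below $w$, its tile is also expressible at $w$ over $\sigma$. Hence:

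> $\sigma$-bisimilar worlds have the same rank and, if it is finite, the same row.

Their records may differ. The next definition describes a pair of formulae that forces this to happen.

**Definition 5 (Switch).** Let $\gamma,\delta$ be formulae whose common variables are exactly $a,e,s$, where no $r_i$ occurs in $\delta$. The pair is a *$k$-switch* if the following hold for some unit $d$ of $\mathbb Z_k$.

- **(S1)** If $\gamma$ is globally true in a model, then every world has a colour, $R_{Ag}$-related worlds have the same colour, and $\sim$-related worlds agree on $a$.
- **(S2)** Let $\gamma$ be globally true in $M_1$ and $\delta$ in $M_2$, and let $Z$ be a $\sigma$-bisimulation between them. If $wZv$ and $w$ is a stage of finite rank and colour $i$, then some $w'$ with $w'Zv$ has colour $i+d$ and the same record as $w$.

By (S1) and Lemma 2(1), worlds of one moment in a model of $\gamma$ have the same rank and, if it is finite, the same record.

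**Definition 6 (The Implication for $T$).** Let $\theta_T$ be the conjunction of:

- **(T1)** $\mathrm{one}(p)$;
- **(T2)** $\Diamond(\mathsf F_a\neg r_0\wedge\mathsf G_a\mathsf G_ar_0)$;
- **(T3)** $\bigwedge_{(i,j)\notin\mathit{Hor}}\neg\big(a\wedge p_j\wedge\mathsf P_a(p_i\wedge\neg r_0)\wedge\mathsf H_a\mathsf H_ar_0\big)$;
- **(T4)** $\mathsf H_a\big(\bigvee_i(r_i\wedge p_i)\big)\to\Diamond\mathsf H_a\big(\bigvee_{(i,j)\in\mathit{Ver}}(r_i\wedge p_j)\big)$.

Given a $k$-switch $(\gamma,\delta)$, put
$$\phi_T:=\mathsf H\neg a\wedge\mathsf U(\gamma\wedge\theta_T),\qquad\psi_T:=\neg\mathsf U\big(\delta\wedge\textstyle\bigvee_ip_i\big).$$

The variables shared by $\phi_T$ and $\psi_T$ are exactly those in $\sigma$. Clause (T4) says that if a row equals the record of its moment, then that moment also contains a row that fits above it. A single model can evade this demand by keeping rows and records different. The switch removes this possibility for bisimilar pairs of models.

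**Lemma 3.** *For every $k$-switch, $\phi_T\to\psi_T$ is valid. If it has no interpolant, then $T$ has a tiling.*

*Proof.* Let $M_1,w_1\models\phi_T$, with $M_1$ generated by $w_1$. By Lemma 2(2), $\gamma\wedge\theta_T$ is globally true in $M_1$.

**(i) There are stages of arbitrarily large finite rank.** Let $w$ have finite rank $t$. By (T2), there are $v\sim w$ satisfying $\mathsf G_a\mathsf G_ar_0$ and a stage $u>v$ falsifying $r_0$. No stage lies strictly between $v$ and $u$. So $u$ has rank $t+1$ if $w$ is a stage, and rank $t$ otherwise. Iterate this from $w_1$, which has rank $0$.

**(ii) The implication is valid.** Suppose that $\psi_T$ is false at $w_1$. Then $\delta$ is also globally true in $M_1$. Apply (S2) to a stage $w$ of finite rank, taking $M_2=M_1$ and the identity for $Z$. We obtain $w'=w$, so $d=0$, a contradiction.

Now suppose that there is no interpolant. By Lemma 1, we may assume that a $\sigma$-bisimulation $Z$ links $M_1,w_1$ to some $M_2,w_2\models\neg\psi_T$, with $M_2$ generated by $w_2$. Then $\delta$ is globally true in $M_2$, and every world of $M_1$ has a $Z$-partner.

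Write $\approx$ for $\sigma$-bisimilarity within $M_1$. Since $d$ generates $\mathbb Z_k$, repeated use of (S2) with a fixed partner gives:

> $(*)$ For every stage $w$ of finite rank and every $i\in\mathbb Z_k$, some $w'\approx w$ has colour $i$ and the same record as $w$.

**(iii) If $w$ has finite rank $t$ and $x\in\mathbb Z_k^t$, then some $w'\approx w$ has record $x$.** We set the letters from left to right. Suppose that $j<t$, that $u\approx w$, and that $\mathrm{rec}(u)$ begins with $x_0\cdots x_{j-1}$.

By $(*)$, some $z\approx u[j]$ has record $x_0\cdots x_{j-1}$ and colour $x_j$. Since $u[j]<u$, there is $u'>z$ with $u'\approx u$. The world $z$ is a stage of rank $j$ below $u'$, so $z=u'[j]$. Thus $u'\approx w$, and $\mathrm{rec}(u')$ begins with $x_0\cdots x_j$.

**(iv) Consecutive letters of every row lie in $\mathit{Hor}$.** Let $w[j]$ and $w[j+1]$ have tiles $i$ and $i'$. By (iii), some $u\approx w[j+1]$ has record $0^j1$. It has the same tile and the same row as $w[j+1]$. Therefore
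$$u\models a\wedge p_{i'}\wedge\mathsf P_a(p_i\wedge\neg r_0)\wedge\mathsf H_a\mathsf H_ar_0 ,$$
and (T3) gives $(i,i')\in\mathit{Hor}$.

**(v) Every row has a row of the same length that fits above it.** Let $w$ have finite rank. By (iii), choose $w'\approx w$ with $\mathrm{rec}(w')=\mathrm{row}(w)$. Since also $\mathrm{row}(w')=\mathrm{row}(w)$, the antecedent of (T4) holds at $w'$. So there is $v\sim w'$ such that corresponding letters of $\mathrm{rec}(v)$ and $\mathrm{row}(v)$ lie in $\mathit{Ver}$. Finally, $\mathrm{rec}(v)=\mathrm{rec}(w')=\mathrm{row}(w)$.

By (i), (iv) and (v), $T$ tiles arbitrarily large squares, and so it has a tiling. ∎

For the converse we must build models from a tiling. The next lemma covers the part common to both of our constructions.

**Lemma 4.** *Let $f$ be a tiling for $T$. Let $M$ be a model in which all ranks are finite and the first formula $\gamma$ of a $k$-switch is globally true. Suppose that each timeline is assigned a number in $\mathbb N$ such that:*

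- *a world of rank $t$ on a timeline numbered $y$ has tile $f(t,y)$;*
- *every moment meets timelines of all numbers.*

*Then* (T1), (T3) *and* (T4) *are globally true in $M$.*

*Proof.* (T1) is immediate. If $\mathsf H_a\mathsf H_ar_0$ holds at a world of rank $t$, any earlier stage falsifying $r_0$ has rank $t-1$. The tiles compared in (T3) are therefore $f(t-1,y)$ and $f(t,y)$, which form a pair in $\mathit{Hor}$.

If the antecedent of (T4) holds at a world of rank $t$ on a timeline numbered $y$, its record is $f(0,y)\cdots f(t-1,y)$. Any world of the same moment on a timeline numbered $y+1$ then witnesses the consequent. ∎

### 3.2 Undecidability for Tstit

Our first switch uses no STIT operator. Take a new variable $b$ and put
$$\mathsf Y\chi:=\mathsf P(b\wedge\chi)\wedge\mathsf H\mathsf H\neg b.$$
If $\mathsf Y\chi$ holds at a world, that world has an immediate predecessor, and the predecessor satisfies $\chi$.

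**Definition 7 (The Tense Switch).** With indices in $\mathbb Z_k$, let
$$\begin{aligned}
\gamma^{\mathsf t}:={}&\mathrm{one}(r)\wedge(a\to\Box a)\wedge\bigwedge_i(r_i\to\Box r_i)\\
&\wedge\bigwedge_i\Big((e\wedge r_i)\to\big(\mathsf G(s\to r_{i+1})\wedge\mathsf H(s\to r_{i+1})\big)\Big),\\[2pt]
\mathit{loop}:={}&\Diamond\big(e\wedge\mathsf Y(\neg a\wedge s)\big)\wedge\Diamond\big(s\wedge\mathsf Y(\neg a\wedge e)\big),\\[2pt]
\delta^{\mathsf t}:={}&a\to\Big(\Box a\wedge\Diamond\big(s\wedge\mathsf Y(\neg a\wedge e\wedge\mathit{loop})\big)\Big).
\end{aligned}$$

One may view an $e$-world and an $s$-world on a common timeline as an edge between their moments. Then $\gamma^{\mathsf t}$ says that every edge raises the colour by one, while $\mathit{loop}$ produces a cycle of length two.

**Lemma 5.** *The pair $(\gamma^{\mathsf t},\delta^{\mathsf t})$ is a $k$-switch with $d=2$.*

*Proof.* Condition (S1) is immediate, and $2$ is a unit because $k$ is odd. For (S2), let $wZv$, where $w$ is a stage of finite rank $t$. Then $v$ is also a stage of rank $t$. The formula $\delta^{\mathsf t}$ provides worlds of $M_2$ with
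$$v\sim v_1>v_2,\qquad v_2\sim u_1>u_2,\qquad v_2\sim u_4>u_3 .$$
Here $v_1,u_2,u_4$ satisfy $s$, and $v_2,u_1,u_3$ satisfy $e$. Each displayed $>$ leads to an immediate predecessor that is not a stage.

Since $u_1\sim u_4$, Lemma 2(1) gives $u_2\sim u_3$. We obtain the closed walk
$$v\sim v_1>v_2\sim u_1>u_2\sim u_3<u_4\sim v_2<v_1\sim v .$$
All its worlds have rank $t$. For the $\sim$-steps, this follows from Lemma 2(1) and $a\to\Box a$. For the other steps, it holds because the lower world is an immediate predecessor and is not a stage.

Use the back conditions to copy this walk into $M_1$, starting at $w$. The copy ends at some $w'$ with $w'Zv$, and all its worlds have rank $t$. Comparable worlds of equal finite rank have the same stages below them, and $\sim$-steps preserve records. Hence $\mathrm{rec}(w')=\mathrm{rec}(w)$.

By $\gamma^{\mathsf t}$, the $\sim$-steps of the copy preserve colour, and its four temporal steps change the colour by $-1,+1,+1,+1$. The total change is $2$. ∎

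**Lemma 6.** *If $T$ has a tiling, then the formulae $\phi_T$ and $\neg\psi_T$ for the tense switch hold at $\sigma$-bisimilar worlds of two $\mathsf{Tstit}$-models.*

The models are constructed in Appendix A.

**Theorem 2 (Undecidability for $\mathsf{Tstit}$).** *For every $n\ge1$, the following problem is $\Sigma^0_1$-complete: given a $\mathsf{G3Tstit}$-derivation of $x:\phi\to\psi$, determine whether $\phi\to\psi$ has an interpolant in $\mathsf{Tstit}$. This holds even if $\phi$ and $\psi$ use only the modalities $\Box$, $\mathsf G$, $\mathsf H$ and their duals.*

*Proof.* For membership, enumerate formulae $\chi$ over the shared variables together with derivations of $\phi\to\chi$ and $\chi\to\psi$.

For hardness, given $T$, form $\phi_T\to\psi_T$ with the tense switch. By Lemmas 3 and 5 it is valid, so exhaustive search finds a derivation of it. If $T$ has no tiling, Lemma 3 gives an interpolant. If $T$ has a tiling, Lemmas 6 and 1 exclude one. ∎

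Let the *size* of a derivation be its number of symbols.

**Corollary 1.** *There is no computable function $g$ with the following property: whenever $\phi\to\psi$ has a $\mathsf{G3Tstit}$-derivation of size $m$ and has an interpolant, it has an interpolant $\chi$ for which $\phi\to\chi$ and $\chi\to\psi$ have derivations of size at most $g(m)$.*

*Proof.* Up to renaming labels, there are finitely many derivations of size at most $g(m)$ over the variables of $\phi$ and $\psi$. Inspecting them would decide the problem of Theorem 2. ∎

### 3.3 Undecidability for Extensions of Tstit

The models for Lemma 6 have non-well-founded time, and their bisimulation does not respect a next-time operator. One might therefore hope to escape Theorem 2 by restricting the frames or enriching the language. With two agents, *independence of agents* provides a second switch that works on discrete game trees and respects such operators.

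**Definition 8 (Game Trees).** Let $B_1,\dots,B_n$ be finite non-empty sets of actions. Their *game tree* has the worlds $(t,\alpha)$, where $t\in\mathbb N$ and $\alpha\in(B_1\times\dots\times B_n)^\omega$ is a *play*. Its relations consist of the following pairs:

- $(t,\alpha)\sim(t,\beta)$ iff $\alpha$ and $\beta$ agree before time $t$;
- $R_i$ relates such a pair iff, in addition, agent $i$ takes the same action at time $t$;
- $R_{Ag}=\bigcap_iR_i$;
- $(t,\alpha)<(t',\alpha)$ iff $t<t'$.

Game trees are $\mathsf{Tstit}$-frames. In particular, (C2) holds because actions combine freely, and (C6) holds because plays that agree before $t'$ agree up to and including each $t<t'$. Valuations remain arbitrary, as in Definition 2.

Let $\mathcal L^+$ extend $\mathcal L_{\mathsf{Tstit}}$ with next, previous, since and until, evaluated along a timeline. It also has an operator $[J]$ for each $J\subseteq Ag$, interpreted by ${\sim}\cap\bigcap_{i\in J}R_i$.

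**Definition 9 (The Agent Switch).** Let $n\ge2$. For $\ell\ge3$ and variables $r_i,c_i$ indexed by $\mathbb Z_\ell$, let
$$\begin{aligned}
\mathit{grid}_\ell(r,c):={}&a\wedge\mathrm{one}(r)\wedge\mathrm{one}(c)\\
&\wedge\bigwedge_i\big((r_i\to[1]r_i)\wedge(c_i\to[2]c_i)\wedge\Diamond r_i\wedge\Diamond c_i\big)\\
&\wedge\Big(e\leftrightarrow\bigvee_i(r_i\wedge c_i)\Big)\wedge\Big(s\leftrightarrow\bigvee_i(r_{i+1}\wedge c_i)\Big).
\end{aligned}$$
Put $\gamma^{\mathsf a}:=\mathit{grid}_k(r,c)$ and $\delta^{\mathsf a}:=\mathit{grid}_{k+1}(r',c')$, where $c,r',c'$ are disjoint families of new variables.

**Lemma 7.** *The pair $(\gamma^{\mathsf a},\delta^{\mathsf a})$ is a $k$-switch with $d=1$.*

*Proof.* Condition (S1) holds because $a$ is globally true and $R_{Ag}\subseteq R_1$.

For (S2), let $wZv$. For each $j\in\mathbb Z_{k+1}$, select in the moment of $v$ a choice $K_j$ of agent 1 on which $r'_j$ holds, and a choice $L_j$ of agent 2 on which $c'_j$ holds. We can arrange that $v\in K_m$ for some $m$.

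By (C2), there are worlds $x_j\in K_j\cap L_j$ and $y_j\in K_{j+1}\cap L_j$. They satisfy $e$ and $s$, respectively, and form the closed walk
$$v\;R_1\;x_m\;R_2\;y_m\;R_1\;x_{m+1}\;R_2\;y_{m+1}\;\cdots\;x_{m+k}\;R_2\;y_{m+k}\;R_1\;v .$$

Copy this walk into $M_1$, from $w$ to some $w'$ with $w'Zv$. The copy stays in one moment, so the record is unchanged. Its $R_1$-steps preserve colour. Each $R_2$-step preserves the variables $c_i$ and leads from an $e$-world to an $s$-world, so it raises the colour by one. There are $k+1$ such steps, and $k+1\equiv1\pmod k$. ∎

**Theorem 3 (Undecidability for Extensions).** *Let $n\ge2$. Let $\Lambda\subseteq\mathcal L^+$ contain all $\mathsf{Tstit}$-valid formulae, and suppose that every member of $\Lambda$ is valid on all game trees. Given a $\mathsf{G3Tstit}$-derivation of $x:\phi\to\psi$, it is undecidable whether there is $\chi\in\mathcal L^+$ over the shared variables such that $\phi\to\chi$ and $\chi\to\psi$ belong to $\Lambda$.*

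*Proof.* Form $\phi_T\to\psi_T$ with the agent switch. By Lemmas 3 and 7 it is valid, so we can compute a derivation of it. If $T$ has no tiling, the implication has an interpolant in $\mathsf{Tstit}$, which serves as $\chi$. Suppose that $T$ has a tiling $f$. We show that no $\chi$ exists.

**The models.** For $\ell\in\{k,k+1\}$, let $G_\ell$ be the game tree in which agents 1 and 2 have the action set $\mathbb Z_\ell$ and every other agent has one action. If agents 1 and 2 play $i$ and $j$, label the action profile
$$e\ \text{ if } i=j,\qquad s\ \text{ if } i=j+1,\qquad o\ \text{ otherwise}.$$
Since $\ell\ge3$, either of the two agents can produce any label against any fixed action of the other.

Let $\lambda(\alpha)$ be the sequence of labels of a play $\alpha$. Put $y(\alpha)=m$ if $\lambda(\alpha)$ has the suffix $(e\,o^m)^\omega$, and $y(\alpha)=0$ if there is no such $m$. At $(t,\alpha)$, define the valuation as follows:

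- $a$ is true, and $e$ and $s$ follow the label at time $t$;
- the tile is $f(t,y(\alpha))$;
- the actions of agents 1 and 2 at time $t$ are marked by $r,c$ in $G_k$, and by $r',c'$ in $G_{k+1}$.

Then $\gamma^{\mathsf a}$ is globally true in $G_k$, and $\delta^{\mathsf a}\wedge\bigvee_ip_i$ is globally true in $G_{k+1}$. The world $(t,\alpha)$ has rank $t$, and every finite sequence of profiles extends to plays with any given value of $y$. So Lemma 4 gives (T1), (T3) and (T4) in $G_k$. Clause (T2) is witnessed by a play in which agent 1 plays $1$ at time $t+1$ and $0$ thereafter. Hence, at time $0$, $\phi_T$ holds in $G_k$ and $\neg\psi_T$ holds in $G_{k+1}$.

**The bisimulation.** Relate $(t,\alpha)$ in $G_k$ to $(t,\beta)$ in $G_{k+1}$ iff $\lambda(\alpha)=\lambda(\beta)$. Every world has a partner, and related worlds agree on $\sigma$. Related timelines are matched point by point, which accounts for all the temporal operators.

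Let $(t,\alpha)$ be related to $(t,\beta)$, and let $(t,\alpha')$ be a successor of $(t,\alpha)$ under $\sim$, $R_1$, $R_2$ or $R_{Ag}$. Define $\beta'$ to agree with $\beta$ before $t$ and to reproduce the labels of $\alpha'$ from $t$ onwards. For $R_1$ or $R_2$, keep that agent's action in $\beta$ at time $t$, and let the other agent produce the required label. For $R_{Ag}$, the label at time $t$ is unchanged, so keep the whole profile.

This proves the forth conditions, and the back conditions are symmetric. The relation of every other agent or group coincides with one of these four. Thus related worlds agree on all $\mathcal L^+$-formulae over $\sigma$. No such formula $\chi$ can make both $\phi_T\to\chi$ and $\chi\to\psi_T$ valid on game trees. ∎

Theorem 3 applies to the theorems of any extension of $\mathsf{G3Tstit}$ by rules that are sound on game trees, whether these are geometric rules, systems of rules or infinitary rules. It also applies to the logic of the original BT+AC structures [2] without last moments, with variables evaluated at moment–history pairs. These structures give rise to $\mathsf{Tstit}$-frames and include the game trees.

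## 4 The Logic Xstit

### 4.1 Relational Semantics for Xstit

The language of $\mathsf{Xstit}$ has the modalities $\Box$, $[X]$ and $[A]^x$ for $A\subseteq Ag$.

**Definition 10 ($\mathsf{Xstit}$-Frames [4]).** An *$\mathsf{Xstit}$-frame* has an equivalence relation $\sim$ for $\Box$, a function $w\mapsto w^+$ for $[X]$, and a relation $R_A$ for each $[A]^x$, such that:

1. $R_\emptyset(w)=\{u^+:u\sim w\}$;
2. $R_{Ag}(w)$ is the moment of $w^+$;
3. $R_A\subseteq R_B$ whenever $B\subseteq A$;
4. if $A\cap B=\emptyset$ and $u\sim v$, then some $w\sim u$ has $R_A(w)\subseteq R_A(u)$ and $R_B(w)\subseteq R_B(v)$.

In condition 4, one witness $w$ serves for all successors. The definition printed in [4] quantifies over the successors first. We use the order of quantifiers that corresponds to its independence axiom and its system of rules.

**Example 1.** Interpolants need not exist in $\mathsf{Xstit}$. Let
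$$\phi=\Box(q\to[X]\Box h)\wedge\Box(\neg q\to[X]\Box\neg h),$$
$$\psi=\neg\big(\Box(q\leftrightarrow[X]h')\wedge[X](\Diamond h'\wedge\Diamond\neg h')\big).$$
If $\psi$ fails at $w$, then $R_{Ag}\subseteq R_\emptyset$ implies that both a $q$-world and a $\neg q$-world of the current moment lead into the moment of $w^+$. This contradicts $\phi$, so $\phi\to\psi$ is valid.

Now take a moment $\{w_1,w_2\}$ and two further worlds with $w_i^+=u_i=u_i^+$. Make $q$ true only at $w_1$, and $h,h'$ true only at $u_1$. Put $u_1,u_2$ in separate moments in one model, and in a common moment in another. In both, define $R_\emptyset$ and $R_{Ag}$ by conditions 1 and 2, and let $R_A=R_\emptyset$ for $A\ne Ag$.

The two copies of $w_1$ satisfy $\phi$ and $\neg\psi$, respectively. Matching each $w_i$ with itself and each $u_i$ with each $u_j$ gives a $\{q\}$-bisimulation, so there is no interpolant.

### 4.2 Interpolant Existence for Xstit

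An $\mathsf{Xstit}$-formula sees only boundedly many steps ahead. This lets us adapt the bounded-depth argument given in [11] for the one-variable fragment of quantified $\mathsf K$.

The *depth* of a formula is the nesting depth of $[X]$ and the operators $[A]^x$. Fix a finite set $\tau$ of variables, and let $\mathrm{loc}_0(w)$ be the set of those true at $w$. Define
$$\begin{aligned}
\mathrm{tp}_d(w)&=\big(\mathrm{loc}_d(w),\ \{\mathrm{loc}_d(u):u\sim w\}\big),\\
\mathrm{loc}_{d+1}(w)&=\big(\mathrm{loc}_0(w),\ \mathrm{tp}_d(w^+),\ (\{\mathrm{tp}_d(u):u\in R_A(w)\})_{A\subseteq Ag}\big).
\end{aligned}$$
We call $\mathrm{tp}_d(w)$ the *$d$-type* of $w$. By induction, there are finitely many $d$-types, and each is defined by a formula over $\tau$. A $d$-type effectively determines the truth of all formulae over $\tau$ of depth at most $d$, as well as the $d$-type over any subset of $\tau$.

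**Lemma 8.** *The set of $d$-types realized in $\mathsf{Xstit}$-models is computable from $d$ and $\tau$.*

The proof is given in Appendix B.

**Theorem 4 (Decidability for $\mathsf{Xstit}$).** *For every $n$, it is decidable whether an implication has an interpolant in $\mathsf{Xstit}$.*

*Proof.* Let $\phi\to\psi$ have depth $d$, variables $\tau$ and shared variables $\sigma$. By Lemma 8, we can decide whether there are pointed models $M_1,w_1\models\phi$ and $M_2,w_2\models\neg\psi$ with the same $d$-type over $\sigma$.

If there are none, take the $d$-types over $\sigma$ that are realized together with $\phi$. The disjunction of their defining formulae is an interpolant.

If there are, truncate each model as follows. Take the worlds $(w,j)$ for $0\le j\le d$, with the valuation of $w$, and put $(w,j)\sim(u,j)$ iff $w\sim u$.

- For $j>0$, let $(w,j)^+=(w^+,j-1)$ and $R_A(w,j)=R_A(w)\times\{j-1\}$.
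- For $j=0$, let $(w,0)^+=(w,0)$, and let each $R_A(w,0)$ be the moment of $(w,0)$.

Conditions 1–4 are inherited for $j>0$ and immediate for $j=0$. By induction on $j$, the world $(w,j)$ has the $j$-type of $w$. So $(w_1,d)$ satisfies $\phi$, and $(w_2,d)$ satisfies $\neg\psi$.

Relate $(w,j)$ to $(v,j)$ iff $w$ and $v$ have the same $j$-type over $\sigma$. The definition of types gives the back and forth conditions for $\Box$, and for all modalities when $j>0$. At $j=0$, the remaining relations are the identity or $\sim$. Hence this is a $\sigma$-bisimulation, and there is no interpolant. ∎

## 5 Conclusion and Future Work

The three logics of [4] have cut-free calculi of the same design, yet interpolant existence separates them. For $\mathsf{Ldm}$ and $\mathsf{Xstit}$, one can decide whether an interpolant exists and, if it does, find one by enumerating derivations. For $\mathsf{Tstit}$, no algorithm decides this, even with a cut-free derivation at hand. The result carries over to any refinement of $\mathsf{G3Tstit}$ with the same theorems and effectively checkable derivations. For two or more agents, it also holds for all extensions that are sound on game trees.

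Two questions remain. First, our reductions let variables differ between worlds of one moment, as the semantics of [4] permits. We do not know whether undecidability persists if all variables are required to be settled. Second, the exact complexity of the two decidable problems is left open. In particular, our procedure for $\mathsf{Xstit}$ is non-elementary, and we have no matching lower bound.

## References

1. Balbiani, P., Herzig, A., Troquard, N.: Alternative axiomatics and complexity of deliberative STIT theories. Journal of Philosophical Logic 37(4), 387–406 (2008)
2. Belnap, N., Perloff, M., Xu, M.: Facing the Future: Agents and Choices in Our Indeterminist World. Oxford University Press (2001)
3. Berger, R.: The undecidability of the domino problem. Memoirs of the American Mathematical Society 66 (1966)
4. van Berkel, K., Lyon, T.: Cut-free calculi and relational semantics for temporal STIT logics. In: JELIA 2019. arXiv:1904.09899
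5. Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)
6. Broersen, J.: Deontic epistemic stit logic distinguishing modes of mens rea. Journal of Applied Logic 9(2), 137–152 (2011)
7. Finkbeiner, B., Hahn, C.: Deciding hyperproperties. In: CONCUR 2016
8. Gabbay, D., Kurucz, A., Wolter, F., Zakharyaschev, M.: Many-Dimensional Modal Logics: Theory and Applications. Elsevier (2003)
9. van der Giessen, I., Jalali, R., Kuznets, R.: Interpolation in proof theory. arXiv:2602.16318
10. Jung, J.C., Kołodziejski, J., Wolter, F.: Computation and size of interpolants for hybrid modal logics. arXiv:2602.15821
11. Kurucz, A., Wolter, F., Zakharyaschev, M.: Deciding the existence of interpolants and definitions in first-order modal logic. arXiv:2303.04598
12. Kurucz, A., Wolter, F., Zakharyaschev, M.: A non-uniform view of Craig interpolation in modal logics with linear frames. arXiv:2312.05929
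13. Kurucz, A., Wolter, F., Zakharyaschev, M.: From interpolating formulas to separating languages and back again. arXiv:2508.12805
14. Lorini, E.: Temporal STIT logic and its application to normative reasoning. Journal of Applied Non-Classical Logics 23(4), 372–399 (2013)
15. Marx, M., Areces, C.: Failure of interpolation in combined modal logics. Notre Dame Journal of Formal Logic 39, 253–273 (1998)
16. Olkhovikov, G.K.: Restricted interpolation and lack thereof in stit logic. arXiv:1804.08306
17. Wolter, F., Zakharyaschev, M.: Interpolant existence is undecidable for two-variable first-order logic with two equivalence relations. arXiv:2404.02683

## A Models for the Tense Switch

We prove Lemma 6. Let $f$ be a tiling for $T$. We define two models $N_1,N_2$ on one frame. Time consists of copies of $\mathbb Z$. From each point of a copy, one can branch off to a stage, which is followed by a new copy.

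**The frame.** A *node* is a pair $(x,z)\neq(\varepsilon,-\infty)$, where $x$ is a finite sequence of integers and $z\in\mathbb Z\cup\{-\infty\}$. Put $(x,z)\prec(x',z')$ iff

- $x=x'$ and $z<z'$, or
- $xj$ is a prefix of $x'$ for some integer $j\ge z$.

This is a strict partial order in which the predecessors of each node form a chain. The immediate predecessor of $(xj,-\infty)$ is $(x,j)$.

For a finite sequence $\alpha$, let $C_\alpha$ be the downward closure of $\{(\alpha,z):z\in\mathbb Z\}$. It is a chain without a last element. Timelines are indexed by triples $h=(\alpha,y,\kappa)$ with $y\in\mathbb N$, and are of two kinds:

- *link* timelines, where $\kappa=\mathrm{link}$ and $\alpha\ne\varepsilon$;
- *periodic* timelines, where $\kappa=(i,\eta)\in\mathbb Z\times\{1,-1\}$.

The worlds are the pairs $(m,h)$ with $m\in C_\alpha$. Two worlds are $\sim$-related iff they have the same node. Put $(m,h)<(m',h)$ iff $m\prec m'$, and let $R_i=R_{Ag}={\sim}$. Condition (C6) holds because each $C_\alpha$ is downward closed. The other frame conditions are immediate.

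**The valuations.** In both models, $a$ holds exactly at the nodes $(x,-\infty)$, so all ranks are finite. A world of rank $t$ on $(\alpha,y,\kappa)$ has tile $f(t,y)$. The remaining variables are set as follows.

- On a link timeline with $\alpha=xj$, the variable $e$ holds only at $(x,j)$, and $s$ holds only at $(xj,-\infty)$. In $N_2$, the variable $b$ holds only at $(x,j)$.
- On a periodic timeline with $\kappa=(i,\eta)$, the variables $e$ and $s$ hold only at nodes $(\alpha,z)$ with $z\in\mathbb Z$. There, $e$ holds iff $z\equiv i\pmod k$. In $N_1$, $s$ holds iff $z\equiv i+1\pmod k$. In $N_2$, $s$ holds iff $z\equiv i+\eta\pmod k$, and $b$ holds only at $(\alpha,\min(i,i+\eta))$.
- In $N_1$, worlds at $(x,z)$ with $z\in\mathbb Z$ have colour $z\bmod k$, and worlds at $(xj,-\infty)$ have colour $(j+1)\bmod k$.

**Truth in $N_1$.** On each timeline, all $e$-worlds have one colour, and all $s$-worlds have the next colour. Colours and $a$ depend only on the node. So $\gamma^{\mathsf t}$ is globally true, and Lemma 4 gives (T1), (T3) and (T4).

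For (T2) at $(x,z)$, choose an integer $j\ge z$ with $j+1\not\equiv0\pmod k$, and take a timeline with $\alpha=xj$. It has exactly one later stage, and that stage falsifies $r_0$. Thus $\phi_T$ holds at every world with a node $(\varepsilon,z)$.

**Truth in $N_2$.** Consider a stage at $(xj,-\infty)$. On a link timeline with $\alpha=xj$, the variable $s$ holds at this node. The immediate predecessor $(x,j)$ satisfies $\neg a\wedge e$ and is the only $b$-world of the timeline.

At $(x,j)$, periodic timelines with $\alpha=x$ witness the two conjuncts of $\mathit{loop}$. Take $\kappa=(j,-1)$ for the first and $\kappa=(j-1,1)$ for the second. So $\delta^{\mathsf t}$ is globally true, and $\neg\psi_T$ holds everywhere.

**The bisimulation.** In either model, define the *position* of a world with node $(x,z)$ on the timeline $(\alpha,y,\kappa)$ to be:

- $-\infty$, if $z=-\infty$;
- the number $j-z\in\mathbb N$, if $z\in\mathbb Z$ and $xj$ is a prefix of $\alpha$;
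- its label $e$, $s$ or $o$ (for neither), if $z\in\mathbb Z$ and $x=\alpha$.

Its *profile* consists of $t=|x|$, $\ell=|\alpha|$, $y$, the kind of the timeline, and the position. Relate worlds of $N_1$ and $N_2$ iff they have the same profile.

The profile determines $a$, the rank and the tile. It also determines $e$ and $s$. On a periodic timeline they are read from the position. On a link timeline, $e$ holds iff $t=\ell-1$ and the position is $0$, and $s$ holds iff $t=\ell$ and the position is $-\infty$.

It remains to show that the profile of a world determines the sets of profiles of its $\sim$-, $<$- and $>$-successors, in the same way in both models.

*Moments.* Let $|x|=t$. At a node $(x,-\infty)$, the profiles that occur have position $-\infty$, with any $\ell\ge t$, any $y$ and either kind. At a node $(x,z)$ with $z\in\mathbb Z$, the following profiles occur for every $y$:

- those with $\ell>t$, of either kind, with any position in $\mathbb N$;
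- the periodic ones with $\ell=t$, with any of the three labels;
- if $t\ge1$, the link profile with $\ell=t$ and label $o$.

In both models, these sets depend only on $t$ and on whether $z=-\infty$.

*Timelines.* Along a timeline, $\ell$, $y$ and the kind are constant, while $t$ increases from $0$ to $\ell$. Each segment with $t\ge1$ begins with position $-\infty$. If $t<\ell$, the integer part of the segment has the positions $\dots,2,1,0$, in this order.

If $t=\ell$, the integer part is a whole copy of $\mathbb Z$. On a link timeline it carries only the label $o$. On a periodic timeline, each of the three labels occurs arbitrarily early and arbitrarily late in this copy, in both models, because $k\ge3$. Hence the sets of earlier and of later profiles depend only on the current profile.

Equality of profiles is therefore a $\sigma$-bisimulation. A world with node $(\varepsilon,0)$ on a link timeline has the same profile in both models. It satisfies $\phi_T$ in $N_1$ and $\neg\psi_T$ in $N_2$. ∎

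## B Realizable Types for Xstit

We prove Lemma 8. Call $S$ a *$d$-moment* if $S=\{\mathrm{loc}_d(u):u\sim w\}$ for some world $w$ of some model. The realizable $d$-types are the pairs $(l,S)$ with $S$ a $d$-moment and $l\in S$. So it suffices to compute the $d$-moments. Write $\mathrm{cl}(l,S)=\{(l',S):l'\in S\}$.

Every non-empty set of subsets of $\tau$ is a $0$-moment. To realize it, use a single moment with $w^+=w$ and all $R_A$ total.

For the induction step, let $S$ be a non-empty set of triples $l=(l_0,l_X,(l_A)_A)$. Here $l_0\subseteq\tau$, the component $l_X$ is a realizable $d$-type, and each $l_A$ is a set of realizable $d$-types. Put $Q=\{l_X:l\in S\}$. We claim that $S$ is a $(d+1)$-moment iff, for all $l,l'\in S$:

1. $l_\emptyset=Q$;
2. $l_{Ag}=\mathrm{cl}(l_X)$;
3. $l_A\subseteq l_B$ whenever $B\subseteq A$;
4. for disjoint $A,B$, some $l''\in S$ has $l''_A\subseteq l_A$ and $l''_B\subseteq l'_B$.

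These conditions are decidable, and they are necessary by Definition 10.

Suppose that they hold. By 1–3, the set $Q$ is closed under $\mathrm{cl}$. For each $d$-moment occurring as a second component in $Q$, take exactly one model with a distinguished moment realizing it. Form the disjoint union of these models, and let $D$ be the union of the distinguished moments. The $d$-types realized in $D$ are exactly those in $Q$.

Add one new moment, consisting of all pairs $(l,u)\in S\times D$ with $\mathrm{tp}_d(u)=l_X$. Give $(l,u)$ the valuation $l_0$, and put
$$(l,u)^+=u,\qquad R_A(l,u)=\{v\in D:\mathrm{tp}_d(v)\in l_A\}.$$
Every $l\in S$ and every $u\in D$ occurs in some pair. Hence $R_\emptyset(l,u)=D$ is the image of the new moment under $+$. The set $R_{Ag}(l,u)$ is the moment of $u$, because each $d$-moment was used only once. The last two frame conditions follow from 3 and 4. The old worlds keep their successors, and hence their types.

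Finally, $\mathrm{loc}_{d+1}(l,u)=l$, since each $l_A$ is contained in $Q$. So the new moment realizes $S$. ∎
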